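\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\xrightarrow{\mathcal{L}}}

\title{\textbf{A short proof of the central limit theorem for U-statistics with bounded kernels under association}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the central limit theorem of \citet{GD} for U-statistics with bounded kernels, based on stationary associated random variables. The degenerate part of the statistic is bounded directly from the definition of association, by one smoothing step and one count. No inequality for characteristic functions or pointwise comparison of densities is needed for this bound. The proof also lowers the hypotheses: the cube roots of the covariances need to be summable, instead of their 21st roots, and the observations may be unbounded.
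\end{abstract}

\section{Introduction}

Several standard tests of exponentiality against positive ageing use U-statistics whose kernels are bounded but discontinuous. For independent lifetimes, their asymptotic normality follows from \citet{Hoeffding}. Lifetimes of components that work under a common load are often positively dependent, and the following notion is a common model for them.

\begin{definition}\citep{EPW}
A sequence $\{X_n,\ n\ge1\}$ is \emph{associated} if
\[
\Cov\big(f(X_1,\dots,X_n),\,g(X_1,\dots,X_n)\big)\ge0
\]
for every $n$ and all coordinate-wise non-decreasing $f,g$ for which the covariance exists.
\end{definition}

Under association, central limit theorems for U-statistics were obtained by \citet{DPR} through orthogonal expansions, by \citet{GD15} for kernels of bounded Hardy--Krause variation, and by \citet{GD18} for differentiable kernels. Theorem 2.3 of \citet{GD} allows bounded kernels with no such regularity, and asks instead that the joint densities be smooth. That theorem is our subject. We know of no earlier proof of it other than the original one.

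The difficulty is to show that the degenerate term in Hoeffding's decomposition is negligible. Its second moment is an average of expectations involving four observations. Each expectation vanishes if one observation is replaced by an independent copy, so one must bound the cost of this replacement and sum the costs. This plan goes back to \citet{Yoshihara} for mixing sequences. Garg and Dewan bound the cost through Newman's inequality for characteristic functions and the Esseen-type inequality for multivariate densities of \citet{Roussas}. They make three different replacements and take the geometric mean of the bounds, which leads to 27 products of covariances. Repeated indices are handled separately.

We keep the plan and change both steps. For the first, we smooth the integrand, after which the definition of association applies directly. For the second, we make a single replacement, of an observation outside the most correlated pair.

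The ingredients of the first step are known. The integral representation in \eqref{eq:rep} comes from \citet{CV}, and was applied to differentiable kernels by \citet[Lemma 3.1]{GD18}. Comparison with a monotone function is due to \citet{Newman}. A cube root of the covariance appears in the inequality of \citet{BPR} for indicators of half-lines. Gaussian smoothing is a standard way to pass from smooth to bounded test functions; see, for example, \citet{BCP}.

Throughout, $\{X_n,\ n\ge1\}$ is strictly stationary and associated, $E X_1^2<\infty$, and $F$ is the distribution function of $X_1$. All functions are Borel measurable.

Section \ref{sec:clt} states the theorem, Section \ref{sec:tests} notes a consequence for two tests of exponentiality, and Section \ref{sec:dis} compares the two proofs. All proofs are in Section \ref{sec:proofs}. The proof of the main theorem consists of Lemma \ref{lem:replace} and the argument immediately after it.

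\section{Central limit theorem for U-statistics with bounded kernels}\label{sec:clt}

The main result is Theorem \ref{thm:main}. For a bounded symmetric kernel $\rho:\R^2\to\R$, put
\[
U_n(\rho)=\binom n2^{-1}\sum_{1\le i<j\le n}\rho(X_i,X_j),\qquad
\rho_1(x)=\int\rho(x,y)\,dF(y),\qquad \theta=\int\rho_1\,dF .
\]
Let $h^{(1)}=\rho_1-\theta$ and $h^{(2)}(x,y)=\rho(x,y)-\rho_1(x)-\rho_1(y)+\theta$. Hoeffding's decomposition is the identity
\begin{equation}\label{eq:hoeffding}
U_n(\rho)=\theta+2H_n^{(1)}+H_n^{(2)},\qquad
H_n^{(1)}=\frac1n\sum_{j=1}^n h^{(1)}(X_j),\quad H_n^{(2)}=U_n(h^{(2)}).
\end{equation}
The kernel $h^{(2)}$ is bounded and degenerate: its integral against $F$ in either argument is zero.

\subsection{Central limit theorem}

\begin{definition}\citep{Newman}
We write $f\ll\tilde f$ when $\tilde f+f$ and $\tilde f-f$ are non-decreasing in each coordinate.
\end{definition}

For a vector $u$, let $|u|=\sum_r|u_r|$. We use one condition on the joint densities.

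\begin{itemize}
\item[(S)] There is an $L<\infty$ such that every vector $Z=(X_{i_1},\dots,X_{i_d})$ with $d\le4$ distinct indices has a density $f_Z$ satisfying
\[
\int_{\R^d}|f_Z(x+u)-f_Z(x)|\,dx\le L|u|\qquad\text{for all }u\in\R^d .
\]
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\rho$ be a bounded symmetric kernel. Put $\sigma_1^2=\Var(\rho_1(X_1))$ and $\sigma_{1j}=\Cov(\rho_1(X_1),\rho_1(X_{1+j}))$. Suppose that
\begin{itemize}
\item[(i)] $\sum_{j\ge1}\Cov(X_1,X_j)^{1/3}<\infty$, and
\item[(ii)] condition {\rm(S)} holds.
\end{itemize}
Then $\sum_{j\ge1}|\sigma_{1j}|<\infty$ and
\begin{equation}\label{eq:var}
\Var(U_n(\rho))=\frac{4\sigma_U^2}{n}+o\Big(\frac1n\Big),\qquad
\sigma_U^2=\sigma_1^2+2\sum_{j\ge1}\sigma_{1j}.
\end{equation}
If, in addition, $\sigma_U^2>0$ and $\rho_1\ll\tilde\rho_1$ for some $\tilde\rho_1$ with $\sum_{j\ge1}\Cov(\tilde\rho_1(X_1),\tilde\rho_1(X_j))<\infty$, then
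\begin{equation}\label{eq:clt}
\frac{\sqrt n\,(U_n(\rho)-\theta)}{2\sigma_U}\law N(0,1).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:contains}
Theorem \ref{thm:main} contains Theorem 2.3 of \citet{GD}. They assume $\sum_j\Cov(X_1,X_j)^{1/21}<\infty$, which implies (i). They also assume $|X_1|\le C_1$ a.s.\ and, as part of their condition (T1), that the four-dimensional densities satisfy $|f_Z(x+u)-f_Z(x)|\le C_0|u|$. This difference vanishes outside two cubes of side $2C_1$. Hence (S) holds for $d=4$ with $L=2(2C_1)^4C_0$, and it follows for $d<4$ by integrating out coordinates. The rest of (T1), their condition (T2) on three-dimensional laws, and their assumption that $\sum_j|\sigma_{1j}|<\infty$ are not needed.
\end{remark}

\begin{remark}\label{rem:uniform}
Two points of notation in \citet{GD} need comment. First, their formula for $\sigma_U^2$ prints $\sigma_{1j}^2$. The covariance itself is meant, as in their Section 3 and in \citet{GD15}, where that symbol denotes it. Second, the Lipschitz constant $C_0$ is common to all choices of indices, and their proof uses it in this way. No other reading is possible: if $C_0$ may depend on the indices, then \eqref{eq:clt} can fail. An example is given at the end of Section \ref{sec:proofs}.
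\end{remark}

A few more lines give all degrees and remove the hypothesis on $\tilde\rho_1$. The next result covers Remark 2.4 of \citet{GD}, and is not used in the proof of Theorem \ref{thm:main}. For a kernel of degree $k$, $U_n(\rho)$ is the average of $\rho(X_{i_1},\dots,X_{i_k})$ over $1\le i_1<\dots<i_k\le n$, and $\rho_1$ is the integral of $\rho$ against $F$ in $k-1$ arguments. The quantities $\theta$, $h^{(1)}$ and $\sigma_U^2$ are defined from $\rho_1$ as before.

\begin{theorem}\label{thm:k}
Let $\rho$ be a bounded symmetric kernel of degree $k\ge2$. Suppose that {\rm(i)} holds and that {\rm(S)} holds for all $d\le2k$. Then $n\Var(U_n(\rho))\to k^2\sigma_U^2$ and $\sqrt n\,(U_n(\rho)-\theta)\law N(0,k^2\sigma_U^2)$.
\end{theorem}

\section{Tests for ageing}\label{sec:tests}

An exponential law has unbounded support and its density has a jump. Condition (S) permits both; for instance, independent exponential variables of mean $\mu$ satisfy it with $L=2/\mu$.

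The statistic $J_{(n,b)}$ of \citet{Deshpande} is the U-statistic whose kernel is the symmetrization of $I(x>by)$, where $0<b<1$. The statistic $N_n$ of \citet{HP} arises in the same way from $I(x>y+z)$. If $F$ is exponential and the hypotheses of Theorem \ref{thm:k} hold with $k=2$ and $k=3$ respectively, then
\[
\sqrt n\Big(J_{(n,b)}-\frac1{1+b}\Big)\law N(0,4\sigma_U^2),\qquad
\sqrt n\Big(N_n-\frac14\Big)\law N(0,9\sigma_U^2),
\]
where each $\sigma_U^2$ is computed from the corresponding kernel.

\section{Discussion}\label{sec:dis}

The proof of Theorem \ref{thm:main} quotes one result on association, Newman's central limit theorem for ordinary partial sums. As in \citet{GD}, it is applied only to the linear term. The bound on the degenerate term and the variance formula are proved from the definitions.

The two simplifications also explain the weaker hypotheses. Comparing four-dimensional densities pointwise costs a seventh root of the covariances, and the geometric mean costs a further cube root. Smoothing the integrand costs a cube root in every dimension, and choosing which observation to replace costs nothing further.

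\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary results}

\begin{lemma}[{\citealp[Theorem 17]{Newman}}]\label{lem:newman}
Let $\{X_n\}$ be strictly stationary and associated. Let $f\ll\tilde f$ be real functions on $\R$ with $\sum_{j\ge1}\Cov(\tilde f(X_1),\tilde f(X_j))<\infty$. If
\[
s^2=\Var(f(X_1))+2\sum_{j\ge2}\Cov(f(X_1),f(X_j))>0,
\]
then $n^{-1/2}\sum_{j=1}^n\big(f(X_j)-Ef(X_1)\big)\law N(0,s^2)$.
\end{lemma}

\subsection{Proofs of main results}

For $a\in\Z$, put $\delta_a=\Cov(X_1,X_{1+|a|})^{1/3}\ge0$, so that (i) says $\sum_a\delta_a<\infty$. Let $X'$ have law $F$ and be independent of $\{X_n\}$. Constants denoted by $C$ depend on neither $n$ nor the indices.

\begin{lemma}\label{lem:replace}
Assume {\rm(S)}. There is a constant $K$ such that, for all indices $i,j,k,l$, distinct or not, and all $G:\R^4\to[-1,1]$,
\[
\big|E\,G(X_i,X_j,X_k,X_l)-E\,G(X',X_j,X_k,X_l)\big|\le K\max(\delta_{i-j},\delta_{i-k},\delta_{i-l}).
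\]
\end{lemma}

\begin{proof}
Call the maximum $\delta$. As $X_1$ has a density, $\delta_0>0$, and we take $K=\max(8L+3,\,2/\delta_0)$. If $i\in\{j,k,l\}$, then $K\delta\ge2$ and there is nothing to prove. Otherwise, put $X=X_i$, let $Y=(Y_1,\dots,Y_d)$ list $X_j,X_k,X_l$ without repeated indices, and regard $G$ as a function of $(x,y)\in\R^{1+d}$. Write $\Delta(G)=E\,G(X,Y)-E\,G(X',Y)$.

For $\eps>0$, let $G_\eps(z)=E\,G(z+\eps\xi)$, where $\xi=(\xi_0,\dots,\xi_d)$ is standard normal. By (S), $|E\,G(Z+u)-E\,G(Z)|\le L|u|$ for $Z=(X,Y)$. The same holds for $Z=(X',Y)$, by shifting its two independent parts one after the other. Averaging over $u=\eps\xi$ and using $E|\xi|\le4$, we get
\begin{equation}\label{eq:smooth}
|\Delta(G)-\Delta(G_\eps)|\le8L\eps .
\end{equation}

Let $\psi_t(y)=\partial_tG_\eps(t,y)$. Differentiating the normal density gives $|\psi_t|\le\eps^{-1}$ and $|\partial\psi_t/\partial y_r|\le\eps^{-2}E|\xi_0\xi_r|\le\eps^{-2}$. So, with $S=Y_1+\dots+Y_d$, both $\eps^{-2}S\pm\psi_t(Y)$ are non-decreasing functions of $Y$. By association, both have non-negative covariance with $I(X>t)$, that is,
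\begin{equation}\label{eq:assoc}
|\Cov(I(X>t),\psi_t(Y))|\le\eps^{-2}\Cov(I(X>t),S).
\end{equation}
By the fundamental theorem of calculus and Fubini's theorem,
\begin{equation}\label{eq:rep}
\Delta(G_\eps)=E\int_\R\big(I(X>t)-I(X'>t)\big)\psi_t(Y)\,dt=\int_\R\Cov(I(X>t),\psi_t(Y))\,dt .
\end{equation}
In the same way, $\int_\R\Cov(I(X>t),S)\,dt=E[(X-X')S]=\Cov(X,S)\le3\delta^3$. Fubini's theorem applies because $|X-X'|$ and $|X-X'||S|$ are integrable. Now \eqref{eq:smooth}--\eqref{eq:rep} give
\[
|\Delta(G)|\le8L\eps+3\delta^3\eps^{-2},
\]
and we let $\eps\downarrow\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
For $\mathbf i=(i_1,i_2,i_3,i_4)\in\{1,\dots,n\}^4$, put
\[
M(\mathbf i)=E\big[h^{(2)}(X_{i_1},X_{i_2})\,h^{(2)}(X_{i_3},X_{i_4})\big].
\]
Give each of the six pairs of positions $e=\{r,s\}\subset\{1,2,3,4\}$ the weight $w(e)=\delta_{i_r-i_s}$. Fix a heaviest pair, choose a position outside it, and replace the variable in that position by $X'$. The expectation becomes zero, because $h^{(2)}$ is degenerate. The three pairs containing the chosen position all differ from the fixed pair. So Lemma \ref{lem:replace} bounds $|M(\mathbf i)|$ by a constant times the second largest of the six weights, and hence
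\begin{equation}\label{eq:second}
|M(\mathbf i)|\le C\sum_{e\ne e'}\min\big(w(e),w(e')\big).
\end{equation}
Prescribing the index differences $a$ and $b$ along two different pairs leaves at most $n^2$ choices of $\mathbf i$. Therefore
\begin{equation}\label{eq:remainder}
nE\big(H_n^{(2)}\big)^2\le n\binom n2^{-2}\sum_{\mathbf i}|M(\mathbf i)|
\le\frac Cn\sum_{|a|<n}\ \sum_{b\in\Z}\min(\delta_a,\delta_b)\longrightarrow0,
\end{equation}
since the inner sum tends to $0$ as $|a|\to\infty$, by (i) and dominated convergence.

Lemma \ref{lem:replace} also gives $|\sigma_{1j}|=|E\,h^{(1)}(X_1)h^{(1)}(X_{1+j})|\le C\delta_j$. Thus $\sum_j|\sigma_{1j}|<\infty$ and
\[
n\Var\big(H_n^{(1)}\big)=\sigma_1^2+2\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\sigma_{1j}\longrightarrow\sigma_U^2 .
\]
By \eqref{eq:hoeffding} and \eqref{eq:remainder}, $\sqrt n\,(U_n(\rho)-\theta)-2\sqrt n\,H_n^{(1)}\to0$ in $L^2$. This gives \eqref{eq:var}, by the triangle inequality for standard deviations. It also gives \eqref{eq:clt}, by Lemma \ref{lem:newman} with $f=\rho_1$ and Slutsky's theorem.
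\end{proof}

The theorem of Garg and Dewan is now proved. What follows concerns only the supplementary statements of Section \ref{sec:clt}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:k}}]
Lemma \ref{lem:replace} holds for functions of $2k$ observations, with the same proof and a larger $K$. Put $R(x_1,\dots,x_k)=\rho(x_1,\dots,x_k)-\theta-\sum_rh^{(1)}(x_r)$. Then $U_n(\rho)=\theta+kH_n^{(1)}+U_n(R)$, and the integral of $R$ against $F$ in any $k-1$ arguments is zero.

In $M(\mathbf i)=E[R(X_{i_1},\dots,X_{i_k})R(X_{i_{k+1}},\dots,X_{i_{2k}})]$, fix a heaviest pair of positions. Replace the other $2k-2$ variables by independent copies, one at a time, conditioning on the copies already introduced. Each step costs at most a constant times the second largest weight. At the end, one factor contains at least $k-1$ of the copies, so the expectation is zero. Thus \eqref{eq:second} holds. Two prescribed differences leave at most $n^{2k-2}$ choices of $\mathbf i$, so $nE\,U_n(R)^2\to0$ as in \eqref{eq:remainder}. The variance formula follows as before.

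For the linear term, take uniformly bounded Lipschitz functions $g_m$ such that $\eta_m=E[(h^{(1)}-g_m)(X_1)^2]\to0$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:replace},
\begin{equation}\label{eq:approx}
\sup_n\Var\Big(n^{-1/2}\sum_{j=1}^n(h^{(1)}-g_m)(X_j)\Big)\le\sum_{a\in\Z}\min(\eta_m,C\delta_a)\longrightarrow0\qquad(m\to\infty).
\end{equation}
We have $g_m(x)\ll L_mx$ for some $L_m$, and $\sum_j\Cov(X_1,X_j)<\infty$ by (i). So the centred, normalized sums of $g_m(X_j)$ converge in law to $N(0,s_m^2)$, where $s_m^2$ is their limiting variance. This follows from Lemma \ref{lem:newman} if $s_m>0$, and from Chebyshev's inequality if $s_m=0$. The uniform $L^2$ approximation \eqref{eq:approx} then yields $s_m\to\sigma_U$ and $\sqrt n\,H_n^{(1)}\law N(0,\sigma_U^2)$.
\end{proof}

\begin{proof}[\textbf{The example for Remark \ref{rem:uniform}}]
Cut the binary places into consecutive blocks $P_1,Q_1,P_2,Q_2,\dots$, where $P_m$ and $Q_m$ have length $m+4$ and are preceded by $p_m$ and $q_m$ places respectively. For each pair of integers $i<j$, draw an independent string of $j-i+4$ fair bits. Write it in block $P_{j-i}$ of a number $V_i$ and in block $Q_{j-i}$ of $V_j$. Each $V_i$ is then uniform on $[0,1]$. Let $X_i=V_i+W_i$, where $\{W_i\}$ is an independent copy of $\{V_i\}$. This sequence is bounded and stationary, and $\Cov(X_i,X_{i+m})\le2^{-m}$. It is associated, since its terms are non-decreasing functions of independent bits.

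Finitely many of the $V_i$ share only finitely many bits. So a vector of distinct $X_i$ is the sum of a finitely-valued vector and an independent vector with independent triangular coordinates. This remains true if one coordinate is replaced by an independent copy. All these vectors therefore have bounded Lipschitz densities and integrable characteristic functions. This is what (T1) and (T2) require, apart from a common Lipschitz constant.

Let $A$ be the set of $(x,y)$ such that, for some $m\ge1$, either $2^{p_m}x-2^{q_m}y$ or $2^{p_m}y-2^{q_m}x$ is within $2^{-m-3}$ of an integer. The shared blocks give $(X_i,X_j)\in A$ for all $i\ne j$. Under $F\otimes F$, both expressions are uniform modulo $1$, so
\[
\alpha=(F\otimes F)(A)\le2\sum_{m\ge1}2^{-m-2}=\tfrac12 .
\]
Put $a(x)=\int I_A(x,y)\,dF(y)$ and $\tau(x)=\min(\max(x,0),2)$, and consider the bounded symmetric kernel
\[
\rho(x,y)=I_A(x,y)-a(x)-a(y)+\tau(x)+\tau(y).
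\]
Then $\rho_1(x)=\tau(x)+1-\alpha\ll x$, the $\sigma_{1j}$ are summable, and $\sigma_U^2\ge\Var(X_1)>0$. However, $E\,U_n(\rho)-\theta=1-\alpha\ge\frac12$ for every $n$. Since $U_n(\rho)$ is uniformly bounded, it cannot converge to $\theta$ in probability, and \eqref{eq:clt} fails.
\end{proof}

\end{document}
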